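# The best semidefinite bounds for quadratic optimization over off-center ellipsoids and the assignment polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a quadratic function subject to $m$ constraints $\|A_ix+b_i\|\le1$, where $\gamma=\max_i\|b_i\|<1$. We limit the approximation quality of all semidefinite relaxations whose constraints do not depend on the objective. For every $\epsilon>0$ there is $c>0$ such that, for large $m$, relaxations of size $\exp(m^c)$ cannot guarantee a quality above $(1+\epsilon)(1-\gamma)^2/(2\ln m)$. For convex objectives and $1-\gamma\ge m^{-c}$, the limit is $(1+\epsilon)\frac{1-\gamma}{1+\gamma}\cdot\frac1{2\ln m}$. The basic relaxation attains both limits asymptotically. On the centered $n\times n$ assignment polytope, the best quality at quasi-polynomial size is $n^{-1/2}$ for convex objectives and $n^{-2}$ for general ones, up to polylogarithmic factors. No complexity assumption is used.

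**Key words.** Quadratic programming, semidefinite relaxation, extension complexity, assignment polytope

## 1 Introduction

The subject of this paper is the problem

$$\text{(QP)}\qquad\begin{array}{rll}\bar q:=&\text{Maximize}&q(x):=x^TCx+2c_0^Tx\\&\text{Subject to}&x\in F:=\{x\in\mathbb R^n:\ \|A_ix+b_i\|^2\le1,\ i=1,\dots,m\}.\end{array}$$

The set $F$ is assumed bounded, with $\gamma:=\max_i\|b_i\|<1$. We call the objective *convex* if $C\succeq0$ and $c_0=0$.

A relaxation gives an upper bound $\bar p\ge\bar q$, and its quality is the worst ratio $\bar q/\bar p$. The *basic* relaxation replaces $xx^T$ by a matrix $X\succeq xx^T$. The closest earlier results are the following.

- For $\gamma=0$, Nemirovski, Roos and Terlaky [15] show that the worst-case quality of the basic relaxation has order $1/\ln m$.

- Let $\bar r$ be the largest number of rows of any $A_i$. Ye [20] rounds the basic relaxation with the factors
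$$\frac{(1-\gamma)^2}{4\ln(4mn\bar r)}\quad\text{(convex)},\qquad\frac{(1-\gamma)^2}{(\sqrt{2\ln(4mn\bar r)}+2)^2}\quad\text{(general)}.\tag{1}$$
For convex objectives on the $n\times n$ assignment polytope, centered at its barycenter, he obtains $1/(n^2\ln(4n^4))$.

- Tseng [18] proves the bound $(1-\gamma)^2/(\sqrt m+\gamma)^2$. Hsia, Wang and Xu [9] reduce the denominator to $O(\sqrt m)$, apply this to the assignment polytope, and ask whether their bounds are tight.

- Lee, Raghavendra and Steurer [11] prove the first superpolynomial size bounds for general semidefinite relaxations of explicit problems. Exponential bounds for matching and for constraint satisfaction appear in [10, 16, 21].

Ye treats the assignment polytope by first adding redundant constraints. We ask how much can be gained by adding *any* valid semidefinite constraints and auxiliary variables. The best quality turns out to be as follows.

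| Feasible set | Convex objectives | General objectives |
|---|---|---|
| (QP), worst case | $\dfrac{1-\gamma}{1+\gamma}\cdot\dfrac1{2\ln m}$ | $\dfrac{(1-\gamma)^2}{2\ln m}$ |
| Assignment polytope | $n^{-1/2}$ | $n^{-2}$ |

The first row is exact within a factor $1\pm\epsilon$ for large $m$ and size up to $\exp(m^{c})$, where $c=c(\epsilon)>0$. Its convex entry requires $1-\gamma\ge m^{-c}$ (Theorems 1 and 3). Thus no relaxation of this size is asymptotically better than the basic one in the worst case, and the second factor in (1) is optimal even in its constant. The second row is exact within polylogarithmic factors for quasi-polynomial size (Theorems 2 and 4).

The new results are these limits and the examples behind them. They concern relaxations whose constraints are fixed before the objective is given, and make no claim about other algorithms. The passage from degree bounds to size bounds in Section 3 is of the kind established in [10, 11]. We prove the version that we need.

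## 2 Semidefinite Relaxations

Let $\mathcal S^s_+$ be the cone of positive semidefinite matrices of order $s$. A *relaxation of $F$ of size $s$* is a set $\mathcal R=\pi(\mathcal S_+^s\cap\mathcal L)$ that contains $(x,xx^T)$ for every $x\in F$. Here $\mathcal L$ is an affine subspace and $\pi$ is an affine map, both depending arbitrarily on $F$. Its value is

$$\bar p(q):=\sup\{\langle C,X\rangle+2c_0^Tx:\ (x,X)\in\mathcal R\}.$$

Let $\rho(\mathcal R)$ be the infimum of $\bar q/\bar p$ over objectives with $\bar p>0$, and let $\rho^+(\mathcal R)$ be the infimum over the convex ones.

Sizes add over blocks, and a linear inequality has size one. The definition therefore covers redundant constraints, products of constraints, and the Lasserre hierarchy. For convex objectives it also covers constraints valid only at extreme points: subtracting $\{0\}\times\mathcal S^n_+$ from such a set gives a relaxation of size $s+n$ with the same values.

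We will use a standard moment inequality; compare [8].

**Lemma 1** *If $\mathrm EZ=0$, $\mathrm EZ^2=\sigma^2$ and $\mathrm EZ^4\le\beta\sigma^4$ with $\beta\ge1$, then $\Pr(Z\le-\sigma/(4\sqrt\beta))\ge1/(16\beta)$.*

**Proof.** We may assume $\sigma>0$. Hölder's inequality gives $\mathrm E|Z|\ge\sigma/\sqrt\beta$, so $\mathrm EZ^-\ge\sigma/(2\sqrt\beta)$. If $P$ is the stated probability, then Cauchy–Schwarz gives $\mathrm EZ^-\le\sigma/(4\sqrt\beta)+\sigma\sqrt P$. ■

The following refinement of the rounding arguments in [15, 20] shows that the first row of the table is attained.

**Proposition 1** *Let $u=\sqrt{2\ln(1300m)}$ and $\delta=(1-\gamma)/(1+\gamma)$. The basic relaxation satisfies*

$$\rho^+\ge\frac{\delta}{(u+2)^2}\qquad\text{and}\qquad\rho\ge\frac{(1-\gamma)^2}{(u+3)^2}.$$

**Proof.** Let $(\mu,\mu\mu^T+\Sigma)$ be feasible for the relaxation. Put $u_i=\|A_i\mu+b_i\|$ and $s_i=\operatorname{tr}(A_i\Sigma A_i^T)$, so that $u_i^2+s_i\le1$. Take $\zeta\sim N(0,\Sigma)$. By Gaussian concentration,

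$$\|A_i\zeta\|\le(1+u)\sqrt{s_i},\qquad i=1,\dots,m,\tag{2}$$

except with probability $1/1300$. By hypercontractivity, a centered quadratic polynomial in $\zeta$ satisfies Lemma 1 with $\beta=81$. Hence any given quadratic polynomial is at least its mean at some $\zeta$ satisfying (2).

For a general objective, apply this to $q(\hat x)$, where $\hat x=\mu+\zeta$. Its mean is the relaxed value. Since $\|A_i\hat x\|\le u+3$, both points $\pm\alpha\hat x$ are feasible for $\alpha=(1-\gamma)/(u+3)$. One of them has value at least $\alpha^2q(\hat x)$.

For a convex objective, choose $\zeta$ satisfying (2) with $\zeta^TC\zeta\ge\langle C,\Sigma\rangle$. The point $x_0=\gamma\mu/(1+\gamma)$ has

$$1-\|A_ix_0+b_i\|\ge\frac{1-\gamma u_i}{1+\gamma}\ge\sqrt{\delta(1-u_i^2)}\ge\sqrt{\delta s_i}.$$

Thus both points $x_0\pm\sqrt\delta\,\zeta/(1+u)$ are feasible. Averaging their values gives $\langle C,\Sigma\rangle\le(1+u)^2\bar q/\delta$. Adding $q(\mu)\le\bar q$ finishes the proof. ■

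Our limits start from a factorization [6] with a normalization as in [2].

**Lemma 2** *Let $\mathcal R$ have size $s$. Take finitely many points $P_\omega\in\mathcal R$ and finitely many affine functions $h_\alpha$ that are nonnegative on $\mathcal R$ and satisfy $h_\alpha(P_\omega)\le1$. Then there are $U_\alpha,V_\omega\in\mathcal S^r_+$, with $r\le s+1$, such that*

$$h_\alpha(P_\omega)=\langle U_\alpha,V_\omega\rangle,\qquad\operatorname{tr}U_\alpha\le r,\qquad\operatorname{tr}V_\omega\le1.$$

**Proof.** Replace the cone by its smallest face containing the feasible set, so that Slater's condition holds. By duality, $h_\alpha(\pi(Z))=\langle W_\alpha,Z\rangle+w_\alpha$ for feasible $Z$, with $W_\alpha\succeq0$ and $w_\alpha\ge0$. One extra diagonal entry absorbs $w_\alpha$ and gives a factorization.

The case where all $U_\alpha$ vanish is trivial. Otherwise, restrict to the range of $\sum U_\alpha$ and let $\bar U$ maximize the determinant on the convex hull of the $U_\alpha$. After applying mutually inverse congruences to the two families, we have $\bar U=I$. First-order optimality gives $\operatorname{tr}U_\alpha\le r$, and $\operatorname{tr}V_\omega=\langle\bar U,V_\omega\rangle\le1$. ■

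## 3 Degree Reduction

Let $\Omega$ be a power of $\mathbb F_2$ with the uniform measure. For $S\in\Omega$, the character $\chi_S(\omega)=(-1)^{S\cdot\omega}$ has degree $|S|$, the Hamming weight of $S$.

Define $T_z\chi_S=z^{|S|}\chi_S$. For $0\le z\le1$ we have $T_zf(\omega)=\mathrm Ef(\omega')$, where $\omega'$ is obtained by flipping each bit independently with probability $(1-z)/2$. For matrix-valued functions, $\|\cdot\|_p$ denotes the $L_p$ norm of the Frobenius norm.

A *pseudo-expectation of order $d$* is a linear functional $\tilde{\mathrm E}$ with $\tilde{\mathrm E}1=1$, $|\tilde{\mathrm E}\chi_S|\le1$ for all $S$, and $\tilde{\mathrm E}p^2\ge0$ whenever $\deg p\le d$.

The next lemma uses complex noise parameters, an idea found in [4, 13].

**Lemma 3** *If $f:\Omega\to[-1,1]$ and $0<\tau<1$, there is a polynomial $p$ of degree at most $d$ with $\|T_{1-\tau}f-p\|_4\le\tau^{-3}e^{-d\tau^3}$.*

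**Proof.** Let $W$ be the set of complex $z$ for which $T_z$ contracts complex $L_4$ on one bit. By Fubini's theorem, such a $T_z$ also contracts $L_4(\Omega)$. The identity

$$\|a+b\chi\|_4^4=(|a|^2+|b|^2)^2+4(\operatorname{Re}\bar ab)^2$$

shows that $W$ contains the disc $|z|^2\le1/3$. Moreover, $W$ is convex and contains $1$. It therefore contains $1-\varrho e^{i\phi}$ whenever

$$|\phi|\le\pi/6,\qquad0\le\varrho\le\cos\phi+\sqrt{1/3-\sin^2\phi}.\tag{3}$$

For $|\zeta|<1$, write $(1-\zeta)^{1/3}=\varrho e^{i\phi}$. Then $|\phi|\le\pi/6$ and $\varrho^3\le2\cos3\phi$. If $|\phi|\le\pi/9$, then $\varrho<1.26$ and the upper limit in (3) exceeds $1.4$. Otherwise $\varrho\le1$ and that limit exceeds $1.15$. Hence $z(\zeta)=1-(1-\zeta)^{1/3}$ lies in $W$.

Expand $T_{z(\zeta)}f=\sum_jc_j\zeta^j$. Cauchy's estimate gives $\|c_j\|_4\le1$. Each $c_j$ is real, and it has degree at most $j$ because $z(0)=0$. Set $\zeta=1-\tau^3$ and keep the terms with $j\le d$. ■

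Entropy and matrix square roots are used to lower the degree of a factorization in [11]. Kothari and Lin [10] derive size bounds from degree bounds for $T_zf$. The version below adds no variables and allows half of the columns to be missing. We need both features for the assignment polytope.

**Lemma 4** *Let $G\subseteq\Omega$ have measure at least $1/2$. Suppose that*

$$f(\alpha+\omega)=\langle U_\alpha,V_\omega\rangle\qquad(\alpha\in\Omega,\ \omega\in G),$$

*where $U_\alpha,V_\omega\in\mathcal S_+^r$, $\operatorname{tr}U_\alpha\le r$ and $\operatorname{tr}V_\omega\le1$. Let $0<\theta\le1$, and let $t\ge\max\{10,\ln r,\ln(1/\theta)\}$ be an integer. Then there is $z\in[1-\theta,1]$ such that*

$$\tilde{\mathrm E}\,T_zf\ge-e^{-t}$$

*for every pseudo-expectation of order $d\ge C_0t^7/\theta^3$, where $C_0=16\cdot230^3$.*

**Proof.** Put $J=230t^2$, $\tau=\theta/J$, $T=T_{1-\tau}$ and $z=(1-\tau)^J$. Let $B_0(\omega)=V_\omega$ on $G$ and $B_0=0$ elsewhere. Define

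$$Q_j=T(B_j^{1/2}),\qquad B_{j+1}=TB_j-Q_j^2.$$

Then $B_{j+1}(\omega)=\mathrm E(B_j^{1/2}(\omega')-Q_j(\omega))^2$. Hence $0\preceq B_{j+1}\preceq TB_j$, and $\operatorname{tr}B_j\le1$ everywhere. Telescoping gives

$$T_zB_0=B_J+\sum_{j<J}T^{J-1-j}(Q_j^2).\tag{4}$$

We first show that $B_J$ is small. Let $\eta=e^{-10t}$ and $h(a)=(a+\eta)\ln(1+a/\eta)$. On $[0,1]$, the function $h$ is increasing and $a\le h(a)\le11ta$. The inequality $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ gives

$$h(a)-h(b)-h'(b)(a-b)\ge(\sqrt{a+\eta}-\sqrt{b+\eta})^2\ge\tfrac12(\sqrt a-\sqrt b)^2-\eta.$$

Apply this to all pairs of eigenvalues of two matrices $0\preceq A,B\preceq I$, and sum with the squared inner products of the eigenvectors as weights. We obtain

$$\operatorname{tr}h(A)-\operatorname{tr}h(B)-\langle h'(B),A-B\rangle\ge\tfrac12\|A^{1/2}-B^{1/2}\|_F^2-r\eta.$$

Take $A=B_j(\omega')$ and $B=TB_j(\omega)$, and average over $\omega'$. The linear term vanishes. Since the mean minimizes the mean squared distance, the squared norm averages to at least $\operatorname{tr}B_{j+1}(\omega)$. Also $\operatorname{tr}h(TB_j)\ge\operatorname{tr}h(B_{j+1})$, by monotonicity of eigenvalues. Thus $\Psi_j=\mathrm E\operatorname{tr}h(B_j)$ satisfies

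$$\Big(1+\frac1{22t}\Big)\Psi_{j+1}\le\Psi_j+r\eta,\qquad\Psi_0\le11t.$$

Consequently,

$$\|B_J\|_2^2\le\mathrm E\operatorname{tr}B_J\le\Psi_J\le11te^{-10t}+22tr\eta\le e^{-8t}.$$

Next, apply Lemma 3 to the entries of $B_j^{1/2}$. We have $3J\le e^{2t}$, $\tau^{-3}\le e^{9t}$ and $d\tau^3\ge16t$. So there are symmetric matrix polynomials $P_j$ of degree at most $d$ with $\|Q_j-P_j\|_4\le re^{-7t}\le e^{-6t}$. As $\|Q_j\|_4\le1$, it follows that $\|Q_j^2-P_j^2\|_2\le3e^{-6t}$. By (4),

$$T_zB_0=\sum_{j<J}T^{J-1-j}(P_j^2)+\Delta,\qquad\|\Delta\|_2\le2e^{-4t}.\tag{5}$$

Finally, define $(U*H)(\omega)=\mathrm E_\alpha\langle U_\alpha,H(\alpha+\omega)\rangle$. Its Fourier coefficients are $\langle\hat U(S),\hat H(S)\rangle$, so

$$|\tilde{\mathrm E}(U*\Delta)|\le\|U\|_2\|\Delta\|_2\le2e^{-3t}.$$

The function $U*P_j^2$ is an average of the sums of squares $\|U_\alpha^{1/2}P_j(\alpha+\omega)\|_F^2$. Hence it and all its translates have nonnegative pseudo-expectation. Since $U*T_zB_0=\Pr(G)\,T_zf$, equation (5) gives $\tilde{\mathrm E}\,T_zf\ge-4e^{-3t}\ge-e^{-t}$. ■

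## 4 Hard Objective Functions

Let $\ell=2^k$ and $\Omega=(\mathbb F_2^k)^N$. We index the columns of $y\in\mathbb R^{N\times\ell}$ by $\mathbb F_2^k$, and write $y_i$ for its $i$th row. For $\omega\in\Omega$, let $E(\omega)$ be the matrix with ones in the positions $(i,\omega_i)$ and zeros elsewhere.

A *system* consists of $N$ groups of $K$ slots each. A slot $e$ carries a row $i_e$, a nonzero vector $w_e\in\mathbb F_2^k$, and a sign $\sigma_e$. Let $S_e\in\Omega$ equal $w_e$ in block $i_e$ and zero elsewhere. For $\alpha\in\Omega$, define $M_\alpha:\mathbb R^{N\times\ell}\to\mathbb R^N$ by

$$(M_\alpha y)_j=\sum_{e\text{ in group }j}\sigma_e\chi_{S_e}(\alpha)\sum_{a}(-1)^{w_e\cdot a}y_{i_e,a}.$$

Adding a constant to a row of $y$ does not change $M_\alpha y$. Moreover,

$$\|M_\alpha E(\omega)\|^2=g(\alpha+\omega),\qquad g:=\sum_j\Big(\sum_{e\text{ in group }j}\sigma_e\chi_{S_e}\Big)^2.$$

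**Lemma 5** *For any choice of the $i_e$ and $w_e$, there are signs such that, for all $\alpha$ and $y$,*

$$\|M_\alpha y\|^2\le v\max_i\|y_i\|_1^2,\qquad v:=4NK\ln(3\ell).$$

**Proof.** Changing $\alpha$ only permutes the entries within each row of $y$, so take $\alpha=0$. By convexity, it suffices to treat the $(2\ell)^N$ matrices whose rows are signed coordinate vectors. For such a matrix and random signs, the coordinates of $M_0y$ are independent sums of $K$ random signs. Hence $\mathrm E\exp(\|M_0y\|^2/(4K))\le2^{N/2}$. The total failure probability is at most $(2\sqrt2/3)^N<1$. ■

We always use such signs. Call a set $\Gamma$ of slots *even* if it meets every group in an even number of slots, and put $\partial\Gamma=\sum_{e\in\Gamma}S_e$. A system is *$d$-expanding* if there is an integer $H\ge1$ such that every even $\Gamma$ satisfies

$$0<|\Gamma|\le4H\ \Rightarrow\ \partial\Gamma\ne0,\qquad\quad2H<|\Gamma|\le4H\ \Rightarrow\ |\partial\Gamma|>2d.\tag{6}$$

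We need two families. The first is a regular version of the Hadamard-code instances in [19].

**Lemma 6** *(a) If $N\ge(6\ell)^{24}$, there is a $(\sqrt N/9)$-expanding system with $K=\ell-1$ and $\|M_\alpha y\|^2\le K\ell\|y\|_F^2$ for all $\alpha$ and $y$.*

*(b) If $d$ is a positive integer and $100K^2kd\le N<\ell$, there is a $d$-expanding system.*

**Proof.** (a) Take one slot for each pair $(i,w)$ with $w\ne0$. Independently for each $w$, assign its $N$ slots to the $N$ groups by a random bijection. Cauchy–Schwarz and Parseval's identity give the norm bound.

Let $H=\lfloor\sqrt N\rfloor$. It suffices to exclude even sets with $|\Gamma|=2h$, $1\le h\le2H$ and $|\partial\Gamma|\le h/4$. If a row meets $\Gamma$ and $\partial\Gamma$ vanishes on it, then the row contains at least three slots of $\Gamma$. So such a set meets at most $5h/6$ rows. The number of candidates is at most

$$\Big(\frac{6eN}{5h}\Big)^{5h/6}\Big(\frac{5e\ell}{12}\Big)^{2h}\le\big(4\ell^2(N/h)^{5/6}\big)^h.$$

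An even set can be split into pairs that lie within groups. There are at most $h^h$ pairings, and each has this property with probability at most $(N-2h)^{-h}\le(2/N)^h$. The total failure probability is at most

$$\sum_{h=1}^{2H}\big(8\ell^2(h/N)^{1/6}\big)^h\le\sum_{h\ge1}4^{-h}<1.$$

(b) Choose all pairs $(i_e,w_e)$ independently and uniformly. If $\omega$ has $Z$ zero blocks, then

$$\varphi(\omega):=\mathrm E\chi_{S_e}(\omega)=\frac1N\Big(Z-\frac{N-Z}{\ell-1}\Big),\qquad|\varphi(\omega)|\le\frac{\max\{Z,1\}}N.$$

For uniform $\omega$, all factorial moments of $Z$ are at most one, so $\mathrm EZ^{2h}\le(2h)!$. By Fourier inversion, a fixed set of $2h$ slots satisfies

$$\Pr(\partial\Gamma=S)\le\mathrm E\varphi^{2h}\le(2h/N)^{2h}\qquad\text{for every }S.$$

There are at most $(eNK^2/(2h))^h$ even sets of this size. Take $H=2kd$. For $h\le2H$, some such set has $\partial\Gamma=S$ with probability at most $(2eK^2h/N)^h\le4^{-h}$.

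At most $(Nk+1)^{2d}\le4^H$ vectors $S$ have weight at most $2d$. Thus each condition in (6) fails with probability at most $1/3$. ■

We now show that a small relaxation assigns one of these objectives a value close to $NK^2$.

**Proposition 2** *Fix a $d$-expanding system, a number $0<\epsilon<1$, and a relaxation of $F$ of size $s$. Let $G\subseteq\Omega$ have measure at least $1/2$. Suppose that points $x(\omega)\in F$, objectives $q_\alpha$ and a constant $a_0$ satisfy*

$$q_\alpha(x(\omega))=g(\alpha+\omega)-a_0\qquad(\alpha\in\Omega,\ \omega\in G).$$

*If $d\ge C_0t^7(4k/\epsilon)^3$ for an integer $t\ge\max\{10,\ln(s+1),\ln(4k/\epsilon)\}$, then some $\alpha$ has*

$$\bar p(q_\alpha)\ge(1-\epsilon)NK^2-a_0.$$

**Proof.** We use the construction of Grigoriev [7] and Schoenebeck [17]. If $S=\partial\Gamma$ for an even set with $|\Gamma|\le2H$, put $\tilde{\mathrm E}\chi_S=\prod_{e\in\Gamma}\sigma_e$. Otherwise put $\tilde{\mathrm E}\chi_S=0$. The first condition in (6) makes $\Gamma$ unique.

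On vectors of weight at most $d$, write $S\sim S'$ if $\tilde{\mathrm E}\chi_{S+S'}\ne0$. The second condition in (6), applied to symmetric differences, shows that this relation is transitive and that the signs multiply. Hence the matrix $(\tilde{\mathrm E}\chi_{S+S'})$ is block diagonal with positive semidefinite blocks of rank one. So $\tilde{\mathrm E}$ is a pseudo-expectation of order $d$.

Each of the $NK^2$ terms of $g$ has degree at most $2k$ and pseudo-expectation one. Therefore $\tilde{\mathrm E}\,T_zg\ge z^{2k}NK^2$ for $0\le z\le1$.

Suppose the conclusion fails. Then the linearization of $1-\epsilon-(q_\alpha+a_0)/(NK^2)$ is nonnegative on the relaxation for every $\alpha$. Apply Lemmas 2 and 4 to $f=1-\epsilon-g/(NK^2)$, with $\theta=\epsilon/(4k)$. We obtain

$$-e^{-t}\le\tilde{\mathrm E}\,T_zf\le1-\epsilon-(1-\theta)^{2k}\le-\epsilon/2,$$

which contradicts the choice of $t$. ■

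## 5 The Limit for Convex Objectives

We need a polytope with few facets that contains every coordinate vector, but is small in directions far from sparse vectors. Random symmetric polytopes of this kind are studied in [5], and the grouping of coordinates below comes from [14]. Here we use biased coefficients and keep track of the constant.

**Lemma 7** *For $0<\epsilon<1$ there is $C_\epsilon$ with the following property. For all $0<\delta\le1$, $\lambda\ge1$ and $\ell\ge1$, there is $\Xi\subseteq\{1,-\delta\}^\ell$ with*

$$|\Xi|\le C_\epsilon e^{(1+\epsilon)\lambda}(\ell\lambda/\delta)^2$$

*such that every $y$ satisfying $\xi^Ty\ge-\delta$ for all $\xi\in\Xi$ can be written as*

$$y=y'+y'',\qquad\|y'\|_1\le\frac{C_\epsilon\lambda}{\delta},\qquad\|y''\|\le(1+3\epsilon)\sqrt{\frac\delta{2\lambda}}.$$

**Proof.** Let the entries of $\xi$ be independent, equal to $1$ with probability $\delta/(1+\delta)$ and to $-\delta$ otherwise. They have mean zero and variance $\delta$. Lemma 1 with $\beta=4/\delta$ gives

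$$\Pr(\xi^Tz\le-\delta\|z\|/8)\ge\delta/64\qquad\text{for all }z.\tag{7}$$

Let $\Phi$ be the normal distribution function. Choose $a=a(\epsilon)\ge1$ with $\Phi(-a)\ge2e^{-(1+\epsilon)a^2/2}$, and set

$$\kappa=\min\{\epsilon,\Phi(-a)/2\},\qquad L=\lceil2\lambda/a^2\rceil,\qquad\nu=\frac{(1+\epsilon)\sqrt\delta}{La}.$$

Call an entry of $z$ *light* if its absolute value is at most $\kappa\sqrt\delta\,\nu$. Call $z$ *bad* if $\|z\|\ge16$ or its light part has squared norm at least $(1+\epsilon)L\nu^2$. We claim that every bad $z$ satisfies

$$\Pr\big(\xi^Tz\le-(1+\epsilon)\delta\big)\ge\frac\delta{64}e^{-(1+\epsilon)La^2/2}.\tag{8}$$

If $\|z\|\ge16$, this follows from (7). Otherwise, greedily form $L$ disjoint sets of light entries, each with squared norm between $\nu^2$ and $(1+\epsilon)\nu^2$. For the contribution of one set to $\xi^Tz$, the Berry–Esseen error is at most $\kappa$. So that contribution is at most $-a\sqrt\delta\,\nu$ with probability at least $\Phi(-a)/2$. By (7), the remaining entries contribute a nonpositive amount with probability at least $\delta/64$. These events are independent and $La\sqrt\delta\,\nu=(1+\epsilon)\delta$, which proves (8).

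Let $\eta=\epsilon\delta/(2\sqrt{\ell\lambda})$, and take an $\eta$-net of the ball of radius $17$ with at most $(35/\eta)^\ell$ points. By (8) and a union bound, some sample $\Xi$ of the stated size realizes the event in (8) for every bad net point.

Suppose that $y$ satisfies the constraints and $\|y\|\le17$. Its nearest net point $z$ has $\xi^Tz\ge-(1+\epsilon/2)\delta$ for all $\xi\in\Xi$, so $z$ is not bad. In particular, $\|y\|<17$. The feasible set is convex and contains zero, so it has no points outside this ball.

Let $y'$ be the part of $z$ that is not light. Then $\|y'\|_1\le256/(\kappa\sqrt\delta\,\nu)\le C_\epsilon\lambda/\delta$, and

$$\|y-y'\|\le\sqrt{(1+\epsilon)L}\,\nu+\eta\le(1+3\epsilon)\sqrt{\delta/(2\lambda)}.\qquad■$$

**Theorem 1** *For every $\epsilon>0$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $0\le\gamma\le1-m^{-c}$. Then there is a polytope $F$ of dimension at most $m^\epsilon$, given by $m$ constraints of (QP) with $\bar r=1$ and $\|b_i\|=\gamma$, such that every relaxation of $F$ of size at most $\exp(m^c)$ has*

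$$\rho^+\le(1+\epsilon)\,\frac{1-\gamma}{1+\gamma}\cdot\frac1{2\ln m}.$$

**Proof.** It suffices to take $\epsilon<1/10$ and prove the conclusions with $O(\epsilon)$ in place of $\epsilon$. Set

$$c=\frac\epsilon{100},\qquad\delta=\frac{1-\gamma}{1+\gamma},\qquad N=\lfloor m^\epsilon\rfloor,\qquad\lambda=(1-3\epsilon)\ln m.$$

Let $\ell$ be the power of two in $[m^{\epsilon/30},2m^{\epsilon/30})$. Take $\Xi$ from Lemma 7, and define

$$F=\{y\in\mathbb R^{N\times\ell}:\ -\delta\le\xi^Ty_i\le1\text{ for all }i\text{ and }\xi\in\Xi\}.$$

Each constraint can be written as $|(1+\gamma)\xi^Ty_i-\gamma|\le1$. For large $m$ there are at most $m^{1-\epsilon/2}$ constraints, and we repeat some to obtain exactly $m$. The set $F$ is bounded, has dimension at most $m^{2\epsilon}$, and contains every $E(\omega)$.

Take the system of Lemma 6(a), and let $q_\alpha(y)=\|M_\alpha y\|^2$. For $y\in F$, split each row as in Lemma 7. Apply Lemma 5 to the first parts and Lemma 6(a) to the second parts. This gives

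$$\|M_\alpha y\|\le\frac{C_\epsilon\lambda}\delta\sqrt{4NK\ln(3\ell)}+(1+3\epsilon)\sqrt{\frac{NK\ell\delta}{2\lambda}}.$$

The squared ratio of the first term to the second is $O_\epsilon(\lambda^3\ln\ell/(\delta^3\ell))$. It tends to zero because $\delta\ge m^{-c}/2$ and $3c<\epsilon/30$. Thus, for large $m$ and every $\alpha$,

$$\max_Fq_\alpha\le(1+4\epsilon)^2\,\frac{\delta}{2\lambda}\,NK^2.\tag{9}$$

Now take $t=\lceil m^c\rceil+1$. Then $C_0t^7(4k/\epsilon)^3=m^{7c+o(1)}\le\sqrt N/9$. Proposition 2, with $G=\Omega$ and $a_0=0$, gives $\bar p(q_\alpha)\ge(1-\epsilon)NK^2$ for some $\alpha$. Comparing this with (9) proves the theorem. ■

## 6 The Assignment Polytope

Let $F_n$ consist of the $n\times n$ matrices $Y$ with zero row and column sums and all $Y_{ij}\ge-1/n$. This is the centered assignment polytope of [20]. Let $P$ be the orthogonal projection onto the matrices with zero line sums. If $X\ge0$ has row sums $r_i$ and column sums $c_j$, then

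$$(PX)_{ij}=X_{ij}-\frac{r_i+c_j}n+\frac{\sum_hr_h}{n^2}\ge-\frac{r_i+c_j}n.\tag{10}$$

We first show that products of the linear constraints give quality of order $n^{-1/2}$. This linearization is due to Adams and Johnson [1], and it is used in [12] for nonnegative Koopmans–Beckmann objectives. Our estimate is related to the column argument for sparse principal components in [3].

**Proposition 3** *The polytope $F_n$ has a linear relaxation of size $O(n^4)$ with $\rho^+\ge1/(4\sqrt n)$.*

**Proof.** The variables are a doubly stochastic matrix $X$ and a symmetric matrix $Z$ indexed by cells. For each cell $u$, we require the row $Z_u$, viewed as an $n\times n$ matrix, to be nonnegative with all line sums equal to $X_u$. The relaxation consists of the pairs $(PX,PZP)$.

Let $q(Y)=\|BY\|^2$ and $d_u=BPe_u$. Since $PZ_u\in X_uF_n$, the relaxed value is

$$\sum_u\langle d_u,BPZ_u\rangle\le\sqrt{\bar q}\sum_uX_u\|d_u\|\le\sqrt{n\bar q}\,\Big(\sum_{u\in\pi}\|d_u\|^2\Big)^{1/2}$$

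for the set of cells $\pi$ of some permutation. By (10), $P\mathbf 1_S/2\in F_n$ for every $S\subseteq\pi$. Hence every signed sum of the $d_u$, $u\in\pi$, has norm at most $4\sqrt{\bar q}$. Averaging over the signs gives $\sum_{u\in\pi}\|d_u\|^2\le16\bar q$. ■

No semidefinite relaxation of size $\exp(n^{o(1)})$ improves this exponent.

**Theorem 2** *For $n\ge2$, every relaxation of $F_n$ of size $s$ satisfies*

$$\rho^+\le O\left(\frac{\ln^{7/2}(sn)\,\ln^5n}{\sqrt n}\right).$$

**Proof.** We may assume that $n$ is large. Choose $\ell=2^k\in(n/2,n]$, and set

$$N=\frac\ell2,\quad t=\lceil\ln(sn)\rceil,\quad d=C_0t^7(8k)^3,\quad K=\left\lfloor\sqrt{\frac N{100kd}}\right\rfloor.$$

If $K=0$, the claim follows from $\rho^+\le1$. Otherwise take the system of Lemma 6(b). On the first $\ell$ columns, define

$$D(Y)_{ia}=Y_{ia}-Y_{N+i,a}\quad(i\le N),\qquad q_\alpha(Y)=k^2\|M_\alpha D(Y)\|^2.$$

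For $Y\in F_n$, each row of $D(Y)$ has $1$-norm at most $2$. By Lemma 5,

$$\max_{F_n}q_\alpha\le16k^2NK\ln(3\ell).$$

Let $G$ be the set of $\omega$ for which all column sums of $E(\omega)$ are less than $k$. Its complement has measure at most $\ell\binom Nk\ell^{-k}\le2^k/k!\le1/2$.

For $\omega\in G$, pad $E(\omega)$ with zeros to order $n$ and put $Y(\omega)=PE(\omega)/k$. By (10), $Y(\omega)\in F_n$. Moreover, $kD(Y(\omega))$ differs from $E(\omega)$ by the constant $1/n$. Hence $q_\alpha(Y(\omega))=g(\alpha+\omega)$.

Proposition 2 with $\epsilon=1/2$ gives $\bar p(q_\alpha)\ge NK^2/2$ for some $\alpha$. Therefore $\rho^+\le32k^2\ln(3\ell)/K$. Substituting $K=\Omega(\sqrt n/(t^{7/2}k^2))$ finishes the proof. ■

## 7 Indefinite Objectives

With an indefinite objective, a negative square can penalize movement away from the origin. This makes the factor $(1-\gamma)^2$ unavoidable. The objectives below have no linear term.

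**Theorem 3** *For every $\epsilon>0$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $0\le\gamma<1$. Then there is a polytope $F$ of dimension at most $m^\epsilon$, given by $m$ constraints of (QP) with $\bar r=1$ and $\max_i\|b_i\|=\gamma$, such that every relaxation of $F$ of size at most $\exp(m^c)$ has*

$$\rho\le(1+\epsilon)\,\frac{(1-\gamma)^2}{2\ln m}.$$

**Proof.** Use the construction in the proof of Theorem 1 with $\delta=1$. Call its polytope $F_0$, and let $v_0$ be the right side of (9). Add a variable $z$, and define $F$ by

$$|z|\le1,\qquad|\pm\xi^Ty_i+\gamma(1-z)|\le1\quad\text{for all }i,\ \xi\in\Xi\text{ and both signs}.$$

Again we repeat constraints to obtain exactly $m$. If $(y,z)\in F$, then $y\in(1-\gamma+\gamma z)F_0$. Put

$$a_0=(1+1/\epsilon)v_0,\qquad q_\alpha(y,z)=\|M_\alpha y\|^2-a_0z^2.$$

Since $(1-\gamma+\gamma z)^2\le(1+\epsilon)(1-\gamma)^2+(1+1/\epsilon)z^2$, we have

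$$\max_Fq_\alpha\le(1+\epsilon)(1-\gamma)^2v_0.$$

The points $(E(\omega),1)$ are feasible, and their values are $g(\alpha+\omega)-a_0$. Also $a_0=O_\epsilon(NK^2/\ln m)$. For large $m$, Proposition 2 therefore gives $\bar p(q_\alpha)\ge(1-2\epsilon)NK^2$ for some $\alpha$. Rescaling $\epsilon$ proves the theorem. ■

In this example $\ln(4mn\bar r)\le(1+2\epsilon)\ln m$ for large $m$. So it matches the second factor in (1) asymptotically.

Ye's description of $F_n$ has $m=n^2$ and $1-\gamma=2/n$. By Proposition 1, its basic relaxation has $\rho=\Omega(1/(n^2\ln n))$. At most the logarithm can be gained.

**Theorem 4** *Every relaxation of $F_n$ of size at most $\exp(n^{1/15})$ has $\rho=O(n^{-2})$.*

**Proof.** Let $n$ be large. Take the system of Lemma 6(a) with $\ell=256$ and $N=\lfloor n/\ell\rfloor$. Then $NK^2/2\ge4v$, where $v$ is the number in Lemma 5.

Give each of the first $N$ rows of $Y$ its own block of $\ell$ columns. Let $y_i\ge0$ be row $i$ restricted to its block, with $1/n$ added to each entry. Both $M_\alpha y$ and $z_i:=\sum_ay_{ia}-\ell/n$ are linear in $Y$. Put

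$$w^2=\sum_i(z_i-z_1)^2,\qquad q_\alpha(Y)=\|M_\alpha y\|^2-3v(z_1^2+w^2).$$

Since $\|y_i\|_1\le|z_1|+|w|+\ell/n$, Lemma 5 gives $\max_{F_n}q_\alpha\le3v\ell^2/n^2$.

For every $\omega$, some centered permutation matrix has $y=E(\omega)$. At this point $w=0$ and $z_1=1-\ell/n$. Apply Proposition 2 with

$$\epsilon=1/2,\qquad t=\lceil n^{1/15}\rceil+1,\qquad a_0=3v(1-\ell/n)^2.$$

Its hypothesis holds because $t^7=o(\sqrt N)$. Hence $\bar p(q_\alpha)\ge NK^2/2-3v\ge v$ for some $\alpha$, and $\rho\le3\ell^2/n^2$. ■
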